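# Confidence intervals for Asian and lookback prices in exponential Lévy models

Claude

*Autonomous unpublished manuscript*

**Abstract.** European option prices of maturity $T$ are observed in Gaussian white noise of level $\epsilon$. We construct confidence intervals for the prices of continuously monitored Asian and lookback options that are valid over all exponential Lévy models. We determine the optimal lengths at jump diffusions with volatility $\sigma>0$ whose Lévy density is bounded and dominates a multiple of every Gaussian density, under a moment condition and tail conditions on the noise. For options of maturity $T$ the length is $\epsilon^{1/3+o(1)}$ for the geometric average, $\exp\big(-(\pi+o(1))\sqrt{\log(1/\epsilon)/(2T\sigma^2)}\big)$ for the arithmetic average, and of order $\log(1/\epsilon)^{-5/4}$ for the maximum.

## 1 Introduction

Models are calibrated to liquid options in order to price contracts for which there are no quotes. The calibration error therefore matters mainly through its effect on these prices. Numerical studies show that this effect can be large and depends strongly on the contract [7, 18].

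We study it when the risk-neutral stock price is
$$S_s=e^{rs+X_s},\qquad s\ge0, \tag{1.1}$$
with an unknown Lévy process $X$. Nonparametric calibration of this model goes back to Cont and Tankov [6]. Belomestny and Reiß [1] found the minimax rates for the Lévy triplet, which are logarithmic when the volatility is positive. Söhl [20] derived confidence sets for the triplet, and Söhl and Trabs [21] applied them to market data. The asymptotic theory assumes finite activity, a smooth Lévy density and, for positive volatility, prior information on the volatility.

The conclusion of [20] proposes to use such sets for quantifying pricing errors. This raises the question whether prices inherit the logarithmic uncertainty of the triplet. How long must a confidence interval for a path-dependent price be?

We answer this for three standard contracts with maturity $t$. Quotes of maturity $T$ and noise level $\epsilon$ reveal the characteristic exponent up to about the frequency
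$$U:=\Big(\frac{2\log(1/\epsilon)}{T\sigma^2}\Big)^{1/2}. \tag{1.2}$$
Under the conditions described in the abstract, which cover Kou's double exponential model [11], the optimal lengths are as follows.

| Contract | Optimal length |
|---|---|
| geometric Asian | $\epsilon^{\min(1,\,t/(3T))+o(1)}$ |
| arithmetic Asian | $\exp(-(\pi/2+o(1))\,U)$ |
| lookback | of order $U^{-5/2}$ |

The second line is the main result. The two Asian options are usually regarded as close substitutes. Yet the geometric price is determined at a polynomial rate, and the arithmetic price is not, whatever its strike and maturity. Knowing the volatility or the smoothness of the Lévy density does not change this. A single confidence set without tuning parameters attains all three lengths.

We are not aware of earlier optimal rates for path-dependent prices in this calibration problem. Trabs [22] estimates quantiles of the Lévy measure from option prices. Lim and Zhang [13] obtain minimax rates for one-period claims from noisy basket quotes, where the price is linear in the unknown law. Rates between logarithmic and polynomial are known for linear functionals in deconvolution [3]. The arithmetic Asian price is nonlinear in the triplet, and the main work is to find the exact decay of its sensitivity to high frequencies. We build on the theory of exponential functionals, which is well developed at exponential times and much less so at fixed times [16, 17].

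Section 2 introduces the model and the intervals. Section 3 states the results and reduces them to lemmas. Section 4 gives consequences and examples, Section 5 concludes, and Section 6 proves the lemmas.

## 2 The model and the confidence intervals

### 2.1 The model

The interest rate $r\ge0$ is known. Let $\mathcal M$ be the set of all Lévy triplets $\mathcal T$ for which $e^X$ is a martingale. Such a triplet is determined by its volatility $\sigma\ge0$ and its Lévy measure $\nu$. For $0\le\operatorname{Re}z\le1$,
$$\psi(z):=\log\mathbb E[e^{zX_1}]=\frac{\sigma^2}2z(z-1)+\int\big(e^{zx}-1-z(e^x-1)\big)\,\nu(dx). \tag{2.1}$$
We put $\Psi(z):=rz+\psi(z)$ and $\varphi:=e^{T\psi}$. Throughout, $u=\operatorname{Im}z$ and $v=\operatorname{Im}w$, and integrals in $u$ or $v$ run along vertical lines.

The out-of-the-money option with log-forward moneyness $x$ has the price $\mathcal O(x)=\min(1,e^x)-\mathbb E[\min(e^{X_T},e^x)]$. For $0<\operatorname{Re}z<1$ we have the Fourier pricing formulas (cf. [5])
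$$\int e^{(z-1)x}\mathcal O(x)\,dx=\frac{1-\varphi(z)}{z(1-z)},\qquad \min(y,K)=\frac1{2\pi}\int\frac{y^zK^{1-z}}{z(1-z)}\,du. \tag{2.2}$$
As in [20], the observations follow the Gaussian white noise model
$$Z(x)=\int_{-\infty}^x\mathcal O(y)\,dy+\epsilon\int_{-\infty}^x\rho(y)\,dW(y),\qquad x\in\mathbb R, \tag{2.3}$$
with known $\epsilon>0$ and known positive $\rho\in L^2(\mathbb R)$.

Fix a maturity $t>0$ and a strike $K>0$, and let $A_t:=\int_0^tS_s\,ds$ and $G_t:=\exp(t^{-1}\int_0^t\log S_s\,ds)$. Omitting the known discount factor, we consider the put prices
$$\Pi_A:=\mathbb E[(K-A_t/t)^+],\qquad \Pi_G:=\mathbb E[(K-G_t)^+],\qquad \Pi_L:=\mathbb E\Big[\sup_{s\le t}S_s-S_t\Big]$$
as functions on $\mathcal M$.

### 2.2 The method

We take the range of the price over all models that fit the data, following the principle used by Donoho [8] for functionals of a density. Let
$$\tau(x):=\|\rho\|_{L^2}^{-2}\int_{-\infty}^x\rho(y)^2dy,\qquad \omega(x):=\|\rho\|_{L^2}\sqrt{\tau(x)\log(e/\tau(x))}.$$
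By a time change, $Y:=\sup_x|\int_{-\infty}^x\rho\,dW|/\omega(x)$ has the law of $\sup_{0<s\le1}|W(s)|/\sqrt{s\log(e/s)}$. It is finite by the law of the iterated logarithm. For $\alpha\in(0,1/2)$ let $y_\alpha$ be its $(1-\alpha)$-quantile and define
$$\mathcal C_\epsilon:=\Big\{\tilde{\mathcal T}\in\mathcal M:\ \Big|Z(x)-\int_{-\infty}^x\tilde{\mathcal O}(y)\,dy\Big|\le\epsilon\,y_\alpha\,\omega(x)\text{ for all }x\Big\}.$$
For a price $\Pi$, let $I_\epsilon(\Pi)$ be the smallest interval containing $\Pi(\mathcal C_\epsilon)$. On the event $\{Y\le y_\alpha\}$ all these intervals contain the true prices. They thus have simultaneous level $1-\alpha$ for every $\epsilon$ and every $\mathcal T\in\mathcal M$. Where measurability matters, probabilities concerning $I_\epsilon$ are inner probabilities.

### 2.3 Discussion of the model

Coverage needs no assumption on the triplet, but the length depends on it. A lower bound at a given triplet requires room to perturb $\nu$ without making it negative. Let $g_\zeta$ be the centered normal density with variance $\zeta^2$ and put
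$$\zeta_*:=\sup\{\zeta>0:\ \nu(dx)\ge c\,g_\zeta(x)\,dx\text{ for some }c>0\},\qquad\sup\emptyset:=0.$$
The lower bounds assume
$$\zeta_*>0,\qquad \mathbb E[e^{2X_1}]<\infty,\qquad \rho(x)\ge c\,e^{-|x|}\ \text{ for some }c>0. \tag{L}$$
The moment condition is also used in [1]. It implies $\mathcal O(x)\le Ce^{-|x|}$, so the noise may decay as fast as this bound on the signal.

## 3 Optimal lengths

### 3.1 The main results

Intervals $J_\epsilon$ for $\Pi$ are *honest* if $\liminf_{\epsilon\to0}\inf_{\mathcal T\in\mathcal M}\mathbb P_{\mathcal T}(\Pi(\mathcal T)\in J_\epsilon)\ge1-\alpha$. Fix a triplet $\mathcal T$. We call a length $l_\epsilon$

- *attained* if $|I_\epsilon(\Pi)|=O_{\mathbb P}(l_\epsilon)$ under $\mathbb P_{\mathcal T}$;
- *unavoidable* if all honest intervals satisfy $\liminf_{\epsilon\to0}\mathbb P_{\mathcal T}(|J_\epsilon|\ge l_\epsilon)\ge1-2\alpha$.

Both notions refer to the given triplet. A tilde marks quantities belonging to a second triplet, and $\Delta$ denotes differences, as in $\Delta\psi=\tilde\psi-\psi$. Let
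$$\mathcal D(x):=\int_{-\infty}^x\Delta\mathcal O(y)\,dy,\qquad d(\tilde{\mathcal T},\mathcal T):=\sup_x|\mathcal D(x)|/\omega(x).$$
The following standard reduction (cf. [14]) makes both questions deterministic.

**Proposition 1.** (i) *If $\sup\{|\Delta\Pi|:d(\tilde{\mathcal T},\mathcal T)\le\kappa\epsilon\}=O(l_\epsilon)$ for every $\kappa>0$, then $l_\epsilon$ is attained.*

(ii) *If for small $\epsilon$ there are triplets $\tilde{\mathcal T}_\epsilon\in\mathcal M$ with $\|\Delta\mathcal O/\rho\|_{L^2}=o(\epsilon)$ and $|\Delta\Pi|\ge l_\epsilon$, then $l_\epsilon$ is unavoidable.*

*Proof.* Every $\tilde{\mathcal T}\in\mathcal C_\epsilon$ satisfies $d(\tilde{\mathcal T},\mathcal T)\le(Y+y_\alpha)\epsilon$, which gives (i). In (ii) the Kullback–Leibler divergence $\|\Delta\mathcal O/\rho\|_{L^2}^2/(2\epsilon^2)$ tends to zero. Under $\mathbb P_{\mathcal T}$ an honest interval therefore contains both prices with probability at least $1-2\alpha-o(1)$. ∎

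We begin with the arithmetic average, for which infinite activity is allowed.

**Theorem 1.** *Let $\sigma>0$ and $\eta>0$. For $\Pi_A$ the length $\exp(-(\pi/2-\eta)U)$ is attained. Under* (L) *the length*
$$\exp\Big(-\Big(\frac\pi2+\eta\Big)\,U\sqrt{1+T\sigma^2/\zeta_*^2}\Big)$$
*is unavoidable. In particular, under* (L) *with $\zeta_*=\infty$ the constant $\pi/2$ is exact for all $K>0$ and $t>0$.*

*Proof.* Lemmas 1 and 4 verify the condition of Proposition 1(i). For $\zeta<\zeta_*$ and $V=U(1+T\sigma^2/\zeta^2)^{1/2}$, Lemmas 2 and 6 give triplets as in Proposition 1(ii) with $|\Delta\Pi_A|\ge e^{-(\pi/2+\eta/2+o(1))V}$. Take $\zeta$ close enough to $\zeta_*$. ∎

For the geometric average the upper bound assumes that the noise in a put quote is at most proportional to the strike.

**Theorem 2.** *Let $\sigma>0$, $\eta>0$ and $\vartheta:=t/(3T)$. If $\rho(x)\le Ce^x$ for $x\le0$, then for $\Pi_G$ the length $\epsilon^{\min(1,\vartheta)-\eta}$ is attained. If $\nu$ is finite and* (L) *holds with $\zeta_*=\infty$, then $\epsilon^{\min(1,\vartheta)+\eta}$ is unavoidable.*

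*Proof.* The first claim follows from Lemma 7. For the second we use Lemmas 2 and 8. The choice $V=U(1+T\sigma^2/\zeta^2)^{1/2}$, $\theta=e^{-V}$ gives $|\Delta\Pi_G|\ge\epsilon^{\vartheta_\zeta+o(1)}$, where
$$\vartheta_\zeta=\frac{1/(T\sigma^2)+\zeta^{-2}}{3/(t\sigma^2)+\zeta^{-2}}\to\vartheta\qquad(\zeta\to\infty).$$
A fixed large $V$ and $\theta=\epsilon^{1+\eta/2}$ give $|\Delta\Pi_G|\ge\epsilon^{1+\eta}$. ∎

For the lookback option the bounds agree up to a constant factor.

**Theorem 3.** *Let $\sigma>0$. If $\nu$ is finite and has a bounded density, then for $\Pi_L$ the length $U^{-5/2}$ is attained. Under* (L) *the length $cU^{-5/2}$ is unavoidable for some $c>0$.*

*Proof.* Combine Proposition 1 with Lemmas 1, 9 and 10. ∎

### 3.2 Discussion of the results

The difference between Theorems 1 and 2 comes from the Mellin transforms of the two averages. The modulus of $\mathbb E[G_t^z]$ decays like $e^{-t\sigma^2u^2/6}$, whereas that of $\mathbb E[A_t^z]$ decays only like $e^{-\pi|u|/2}$. Both have to be compared with the decay $e^{-T\sigma^2u^2/2}$ of the signal in the quotes.

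Two difficulties arise in turning this comparison into Theorem 1. First, $\mathcal C_\epsilon$ may contain pure jump processes whose exponents are far from quadratic beyond $U$. We show that their real parts are still negative enough to permit a contour deformation. Second, the leading term of the sensitivity could vanish at the given maturity. Lemma 5 shows that this costs at most a power of $U$.

The exponent in Theorem 3 comes from the positivity of the Lévy measure. Replacing the Brownian part by jumps of size $\delta$ changes the expected maximum by order $\delta$, as in Siegmund's corrected diffusion approximation [19]. The replacement can be hidden from the quotes by a correction of size $\delta^2U^5$ to the Lévy density. A bounded density leaves room for this only when $\delta\lesssim U^{-5/2}$.

All lengths are asymptotic. The expressions $e^{-t\sigma^2U^2/6}$ and $e^{-\pi U/2}$ cross at $U=3\pi/(t\sigma^2)$, which is very large for typical equity parameters. The theorems are therefore compatible with the numerical closeness of the two Asian prices.

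## 4 Applications

### 4.1 Prior knowledge and further quotes

Given $s\in\mathbb N$ and $\delta>0$, let $\mathcal G\subset\mathcal M$ consist of the triplets with the same volatility as $\mathcal T$ and with Lévy measure $\nu+h\,dx$, where $|h^{(j)}(x)|\le\delta e^{-3|x|}$ for $0\le j\le s$.

**Corollary.** *Under their respective assumptions, the lower bounds of Theorems 1 and 2 hold for intervals that are honest only over $\mathcal G$. The lower bounds of all three theorems persist if finitely many maturities larger than $T$ are also observed as in* (2.3)*, with independent noise.*

*Proof.* The alternatives of Lemma 2 belong to $\mathcal G$ for small $\epsilon$. The bounds on $\Delta\varphi$ in Lemmas 2 and 10 remain valid for larger maturities, and the Kullback–Leibler divergences add. ∎

Where the bounds match, the intervals for Asian prices are thus adaptive in the exponent. They use neither the volatility nor any smoothness, and such information would not improve the exponent.

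### 4.2 Two examples

Let $\rho(x)=e^{-|x|}$ and $\sigma>0$. Kou's model has the Lévy density $c_+e^{-\lambda_+x}\mathbf 1_{x>0}+c_-e^{\lambda_-x}\mathbf 1_{x<0}$. If $c_\pm,\lambda_->0$ and $\lambda_+>2$, then all assumptions hold with $\zeta_*=\infty$, and we obtain the table in the introduction.

In Merton's model $\zeta_*$ is the standard deviation of the normal jumps. The parameters simulated in [20] are $\sigma=0.1$, $T=0.25$ and $\zeta_*=0.2$. Theorem 3 gives the exact order. Theorem 1 places the constant in the exponent between $\pi/2$ and $(\pi/2)\sqrt{17/16}$, a gap of about three percent that we have not closed.

## 5 Conclusion

One confidence set gives valid price intervals over all exponential Lévy models. At jump diffusions such as Kou's, their optimal lengths range from polynomial to logarithmic, and the arithmetic Asian option lies strictly in between. The intervals are defined by an infinite-dimensional optimization. Its efficient solution, and the transfer from white noise to finitely many strikes, are not treated here.

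## 6 Auxiliary results and remaining proofs

Fix $\mathcal T$ with $\sigma>0$ and let $\epsilon$ be small. Positive constants $c,C$ may depend on $\mathcal T,\rho,r,T,t,K$ and on fixed parameters $\eta,\kappa,\zeta$, but not on $\epsilon$ or $\tilde{\mathcal T}$. We write $\hat h(z):=\int e^{zx}h(x)\,dx$. Logarithms are principal.

### 6.1 The frequencies determined by the quotes

On the strip $0\le\operatorname{Re}z\le1$, the integrand in (2.1) is bounded by an absolute constant times $(1+|z|^2)(e^{x/2}-1)^2$. Moreover, $-\psi(1/2)=\sigma^2/8+\frac12\int(e^{x/2}-1)^2d\nu$. Hence every triplet satisfies
$$|\psi(z)|\le C|\psi(1/2)|(1+|z|^2),\qquad \psi(z)=\sigma^2z^2/2+o(|z|^2) \tag{6.1}$$
uniformly on the strip, the second relation by dominated convergence. Since $\operatorname{Re}\psi(z)\le\psi(\operatorname{Re}z)-\sigma^2u^2/2$ and $\psi\le0$ on $[0,1]$, we get
$$|\varphi(z)|\le\epsilon^{u^2/U^2}\ \text{ for all }u,\qquad |\varphi(z)|=\epsilon^{u^2/U^2+o(1)}\ \text{ uniformly in }|u|\le U. \tag{6.2}$$

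Fix $\eta\in(0,1/4)$ and put $U_1:=(1-\eta)U$. We call $\tilde{\mathcal T}$ *admissible* if

- (a) $|\tilde\psi(z)|\le C(1+|z|^2)$ for $0\le\operatorname{Re}z\le1$;
- (b) $|\Delta\psi(z)|\le e^{-cU^2}$ for $1/4\le\operatorname{Re}z\le3/4$ and $|u|\le U_1$;
- (c) $\operatorname{Re}\tilde\psi(1/2+iu)\le-cU^2$ for $|u|\ge U/2$.

The triplet $\mathcal T$ itself is admissible.

**Lemma 1.** *If $d(\tilde{\mathcal T},\mathcal T)\le\kappa\epsilon$, then* (a) *holds, and $\tilde{\mathcal T}$ becomes admissible when $\tilde\sigma^2$ is increased by $\epsilon^{1/12}$. This changes $\tilde\Pi_A$ by $O(\epsilon^{1/24})$ and $\mathbb E[\sup_{s\le t}\tilde S_s]$ by a factor $1+O(\epsilon^{1/24})$.*

*Proof.* Integration by parts in (2.2) gives
$$\Delta\varphi(z)=-z(1-z)^2\int e^{(z-1)x}\mathcal D(x)\,dx. \tag{6.3}$$
As $|\mathcal D(x)|\le\min(C\epsilon,e^x)$, we have $|\Delta\varphi(z)|\le C_a|z|^3\epsilon^a$ on each line $\operatorname{Re}z=a\in(0,1)$. So $\tilde\psi(1/2)$ is bounded, and (6.1) yields (a). With (6.2) we also get $|\tilde\varphi(1/2+iu)|\le C\epsilon^{1/4}$ for $U/2\le|u|\le\epsilon^{-1/12}$. This is (c) in that range. The added variance gives (c) for larger $|u|$.

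Let $a=1-\eta/2$. For $\operatorname{Re}z=a$ and $|u|\le aU$ we have $|\Delta\varphi/\varphi|\le\epsilon^{a-a^2-o(1)}$. Being continuous and real at $u=0$, the function $T\Delta\psi$ equals $\log(1+\Delta\varphi/\varphi)$ there, so $|\Delta\psi|\le e^{-cU^2}$. For $|u_0|\le U_1$ it follows with (a) that $\Delta\psi(z)e^{(z-iu_0)^2}$ is $O(e^{-cU^2})$ on the whole line $\operatorname{Re}z=a$ and $O(U^2)$ on $\operatorname{Re}z=0$. The three lines theorem gives (b). The added variance preserves (a) and (b).

Finally, the added variance multiplies $\tilde S$ by an independent process $N$ with $\mathbb E[N_s]=1$ and $\mathbb E[\sup_{s\le t}|N_s-1|]\le C\epsilon^{1/24}$. This proves the last claim. ∎

By (6.1) we can fix $q_0\ge r+1$ such that $|\arg(q_0-\Psi(z))|\le\pi/8$ and $|q_0-\Psi(z)|\asymp1+|z|^2$ on the strip. Put
$$\Sigma:=\{q_0+p:|\arg p|\le3\pi/4\},\qquad \Sigma_U:=\Sigma\cap\{\operatorname{Re}q\ge-U^{3/2}\},\qquad \ell_q:=\log(q-\Psi).$$
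Boundaries are oriented upwards. For $q\in\Sigma$ and $z$ in the strip,
$$|\arg(q-\Psi(z))|\le3\pi/4,\qquad |q-\Psi(z)|\asymp|q|+|z|^2. \tag{6.4}$$
Let $\tilde{\mathcal T}$ be admissible, $q\in\Sigma_U$ and $\operatorname{Re}w=1/2$. Then (b) and (c) give
$$|\Delta\ell_q(w)|\le Ce^{-cU^2}\ \ (|v|\le U_1),\qquad \operatorname{Re}(q-\tilde\Psi(w))\ge1+\tfrac12|\operatorname{Re}\tilde\psi(w)|\ \ (|v|\ge U/2). \tag{6.5}$$
So $\tilde\ell_q(w)$ is analytic in $q\in\Sigma_U$. Since $|q|$ and $|q-\tilde\Psi(w)|$ are bounded below, (a) implies
$$|\tilde\ell_q(w)-\log q|\le C+2\log(1+|v|). \tag{6.6}$$

For the lower bounds assume (L) and $\mathbb E[e^{2\tilde X_1}]<\infty$. The first formula in (2.2) then extends to $0<\operatorname{Re}z<2$. Plancherel's identity and Fatou's lemma yield
$$\|\Delta\mathcal O/\rho\|_{L^2}^2\le C\sup_{0<a<2}\int_{\operatorname{Re}z=a}\Big|\frac{\Delta\varphi(z)}{z(1-z)}\Big|^2du. \tag{6.7}$$
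As in [1], we perturb the Lévy measure by oscillating functions. For $\zeta<\zeta_*$, $V\ge3$ and $|y|\le C\log V$ let
$$f(x):=e^{-iVx}g_\zeta(x-y),\qquad \hat f(z)=\exp\big((z-iV)y+\zeta^2(z-iV)^2/2\big). \tag{6.8}$$
Let $h$ be the real or imaginary part of $f$ or of $-xf'(x)$. The latter function has the transform $(z\hat f(z))'$. Let $\mathcal T_\theta$ have volatility $\sigma$ and Lévy measure $\nu+\theta h\,dx$. Its exponent is $\psi+\theta H$ with
$$H(z):=\hat h(z)-(1-z)\hat h(0)-z\hat h(1).$$

**Lemma 2.** *Assume* (L)*. Let either $V=U(1+T\sigma^2/\zeta^2)^{1/2}$ and $\theta=e^{-\eta V}$ with any fixed $\eta>0$, or let $V$ be fixed and $\theta=o(\epsilon)$. Then $\mathcal T_\theta\in\mathcal M$ for small $\epsilon$, and $\|\Delta\mathcal O/\rho\|_{L^2}=o(\epsilon)$.*

*Proof.* For $\zeta<\zeta'<\zeta_*$ we have $|h|\le e^{C\log^2V}g_{\zeta'}$, so $\nu+\theta h\,dx\ge0$. On $0\le\operatorname{Re}z\le2$,
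$$\Big|\frac{H(z)}{z(1-z)}\Big|\le V^C\big(e^{-\zeta^2(|u|-V)^2/2}+e^{-\zeta^2(V-3)^2/2}\big).$$
This follows from (6.8) for $|z|\ge3$, and from the maximum principle for $|z|\le3$ because $H(0)=H(1)=0$. Furthermore,
$$|\Delta\varphi|\le T\theta|H|\max(|\varphi|,|\tilde\varphi|)\le C\theta|H|e^{-T\sigma^2u^2/2}.$$
In the first case $\min_u(T\sigma^2u^2+\zeta^2(u-V)^2)=2\log(1/\epsilon)$, so (6.7) gives the bound $\theta V^C\epsilon$ for the norm. In the second case it gives $C\theta$. ∎

### 6.2 The arithmetic average

We use the Laplace–Mellin approach to Asian options [9, 10]. Define
$$M_q(z):=\int_0^\infty qe^{-qs}\,\mathbb E[A_s^z]\,ds,\qquad k_0(w):=\tfrac12(i-\cot\pi w),\qquad k(z,w):=k_0(w)-k_0(w-z).$$
If $\operatorname{Re}w$ and $\operatorname{Re}(w-z)$ stay away from the integers, then
$$k_0(w)=i\mathbf 1_{v>0}+O(e^{-2\pi|v|}),\qquad |k(z,w)|\le Ce^{-2\pi(|v|-|u|)^+}. \tag{6.9}$$
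The derivative $\partial_zk=\pi/(2\sin^2\pi(w-z))$ has integral one with respect to $v$.

Patie and Savov [17] express $M_q$ through the Wiener–Hopf factors. We need a formula in terms of $\Psi$ on a single line. The recurrence in the next proof is due to [4, 15], the cotangent kernel is the classical means of solving such difference equations, and the uniqueness argument follows [12].

**Lemma 3.** *For every triplet in $\mathcal M$, $q>r$, $a\in(0,1)$ and $a-1<\operatorname{Re}z<a$,*
$$M_q(z)=\Gamma(1+z)\exp\Big(-\int_{\operatorname{Re}w=a}\ell_q(w)\,k(z,w)\,dv\Big). \tag{6.10}$$

*Proof.* Let $e_q$ be an independent exponential time of rate $q$ and $A:=A_{e_q}$. Then $M_q(z)=\mathbb E[A^z]$ and $\mathbb E[A]<\infty$. For $0<\operatorname{Re}z<1$ we have $A^z=z\int_0^{e_q}(A-A_s)^{z-1}S_s\,ds$. On $\{s<e_q\}$ the variable $(A-A_s)/S_s$ is a copy of $A$ independent of $S_s$. Hence
$$M_q(z)=\frac z{q-\Psi(z)}\,M_q(z-1).$$
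Applied first to real $z$, this shows that $M_q$ is analytic on $|\operatorname{Re}z|<1$ and bounded on closed substrips.

By Cauchy's theorem the right sides of (6.10) for different $a$ define one analytic, zero-free function $M^*$ on $|\operatorname{Re}z|<1$. The kernel is $1$-periodic in $z$ and, as a function of $w$, has residue $1/(2\pi)$ at $w=z$. So $M^*$ satisfies the same recurrence, and $M_q/M^*$ extends to a $1$-periodic entire function.

Since $|\operatorname{Im}\ell_q|<\pi/2$, Stirling's formula and (6.9) give $|M^*(z)|\ge c\,e^{-\pi|u|}(1+|u|)^{-C}$ for $|\operatorname{Re}z|\le1/2$. Thus the quotient is $o(e^{2\pi|u|})$ and therefore constant. Its value at zero is one. ∎

We use (6.10) to continue $M_q(z)$ analytically in $q$. With $K_t:=tK$, formula (2.2) gives
$$\Pi_A=K-\frac1{2\pi t}\int_{\operatorname{Re}z=1/8}\frac{K_t^{1-z}}{z(1-z)}\,\mathbb E[A_t^z]\,du. \tag{6.11}$$

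**Lemma 4.** *Admissible triplets satisfy $|\Delta\Pi_A|\le C\log(U)\,e^{-(\pi/2-\eta)(1-2\eta)U}$.*

*Proof.* Let $z=1/8+iu$, $w=1/2+iv$ and $q\in\Sigma_U$. The kernel $k(iu,w)=\frac i2(\tanh\pi v+\tanh\pi(u-v))$ is purely imaginary. The difference $k(z,w)-k(iu,w)$ has integral $1/8$. As $|\cos(x+iy)|\ge|\cos x|\cosh y$, its modulus is at most
$$\frac1{8\cos^2(\pi/8)}\cdot\frac\pi{2\cosh^2\pi(u-v)}.$$
The first factor is less than $0.15$, and the second is a probability density in $v$. Now (6.6) and $|\Gamma(1+z)|\le C(1+|u|)^{5/8}e^{-\pi|u|/2}$ yield
$$|\tilde M_q(z)|\le C|q|^{-1/8}(1+|u|)^{0.93}\exp\Big(-\frac\pi2|u|+\Big|\int_0^u\operatorname{Im}\tilde\ell_q(w)\,dv\Big|\Big). \tag{6.12}$$
We always have $|\operatorname{Im}\tilde\ell_q(w)|\le\pi$. By (6.1) and (6.5) this improves to $\eta$ for $C|q|^{1/2}\le|v|\le U_1$ and to $\pi/2$ for $|v|\ge U_1$. Consequently
$$|\tilde M_q(z)|\le b(q,u)\,e^{-(\pi/2-\eta)\min(|u|,U_1)},\qquad b(q,u):=C|q|^{-1/8}e^{C\min(|q|^{1/2},U)}(1+|u|)^{0.93}.$$
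The same bound holds for $M_q$. The decay in $q$ justifies Laplace inversion on $\operatorname{Re}q=q_0$ and a deformation of the contour:
$$\mathbb E[\tilde A_t^z]=\frac1{2\pi i}\int_{\partial\Sigma_U}e^{qt}\tilde M_q(z)\,\frac{dq}q. \tag{6.13}$$

For $|u|\le(1-2\eta)U$, the estimates (6.5), (6.6) and (6.9) show that $\int\Delta\ell_q\,k\,dv$ is $O(\log(U)e^{-2\pi(U_1-|u|)})$. Hence so is $\tilde M_q(z)/M_q(z)-1$. For larger $|u|$ we bound $\tilde M_q$ and $M_q$ separately. In both cases
$$|\Delta M_q(z)|\le C\log(U)\,b(q,u)\,e^{-(\pi/2-\eta)(1-2\eta)U}.$$
Insert this into (6.11) and (6.13). The $u$-integral converges because $0.93<1$. The $q$-integral is bounded uniformly in $U$, since $|e^{qt}|\le Ce^{-c|q|}$ on the slanted parts of the contour and $|e^{qt}|=e^{-tU^{3/2}}$ on the vertical parts. ∎

We turn to the sensitivity of the price at $\mathcal T$. Let $1/8\le\operatorname{Re}z\le7/8$ and use (6.10) with $a=15/16$. For $q=q_0+p\in\Sigma$ put
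$$m:=M_{q_0},\qquad \beta(w):=\frac1{q_0-\Psi(w)}\sim\frac2{\sigma^2v^2},\qquad \lambda_p:=\ell_q-\ell_{q_0}=\log(1+p\beta).$$
By (6.4),
$$|\lambda_p(w)|\le C\log\Big(1+\frac{|p|}{1+v^2}\Big),\qquad \int|\lambda_p|\,dv\le C|q|^{1/2},\qquad |M_q(z)|\le|m(z)|e^{C|q|^{1/2}}. \tag{6.14}$$
Differentiating (6.10) and using (6.1) and dominated convergence, we find uniformly in $\operatorname{Re}z$
$$\frac{m'(z)}{m(z)}=\frac{i\pi}2-\log\frac{\sigma^2u}2+o(1),\qquad u\to+\infty. \tag{6.15}$$
By conjugate symmetry, $|m(z)|=e^{-(\pi/2+o(1))|u|}$ as $|u|\to\infty$. For $\operatorname{Re}w=1/2$ define
$$B(z,w):=\frac1{2\pi i}\int_{\partial\Sigma}\frac{e^{qt}M_q(z)}{q\,(q-\Psi(w))}\,dq.$$
This function is analytic in $z$, and $|B(z,w)|\le C|m(z)|$.

**Lemma 5.** *There are an integer $n\ge0$ and a number $c_*\ne0$ such that*
$$B(z,w)=(c_*+o(1))\,u^{-n}\beta(w)\,m(z)$$
*as $u\to+\infty$, uniformly in $1/8\le\operatorname{Re}z\le7/8$ and $v\ge u/2$.*

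*Proof.* With $w'=15/16+iv'$, the integrand of $B$ equals $m(z)\beta(w)e^{qt}R(p)E(p)$, where
$$R(p):=\frac1q\exp\Big(-\int\lambda_p(w')k_0(w')\,dv'\Big),\qquad E(p):=\exp\Big(\int\lambda_p(w')k_0(w'-z)\,dv'-\lambda_p(w)\Big).$$
Both factors are $O(e^{C|p|^{1/2}})$, and $R$ does not depend on $z$ or $w$. Let $\gamma:=\partial\Sigma-q_0$ and $\mu_j:=\int_\gamma e^{pt}p^jR(p)\,dp$.

*Step 1: some $\mu_j$ is nonzero.* Suppose not. Then the analytic function $s\mapsto\int_\gamma e^{ps}R(p)\,dp$ vanishes for all $s>0$. Integrating it against $e^{-p'(s-t)}$ over $s\ge t$ gives
$$\int_\gamma\frac{e^{pt}R(p)}{p-p'}\,dp=0$$
for $\operatorname{Re}p'>0$, and then for all $p'$ to the right of $\gamma$. By the residue theorem,
$$R(p')=\frac1{2\pi i}\int_{1+\gamma}\frac{e^{(p-p')t}R(p)}{p-p'}\,dp$$
between $\gamma$ and $1+\gamma$. This formula extends $R$ to an entire function that is $O(e^{t|p'|})$ on the remaining sector $|\arg(-p')|\le\pi/4$. The Phragmén–Lindelöf principle, applied there to $R(p)\exp(-C(-p)^{1/2})$, shows that $|R(p)|\le Ce^{C|p|^{1/2}}$ on $\mathbb C$. So $s\mapsto R(-is^2)$ is entire of exponential type.

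For real $s\to\pm\infty$, (6.9), (6.14) and dominated convergence give
$$\log|R(-is^2)|=\int_0^\infty\operatorname{Im}\lambda_{-is^2}(w')\,dv'+O(\log|s|)\sim-|s|\int_0^\infty\arctan\frac2{\sigma^2y^2}\,dy.$$
An entire function of exponential type that decays exponentially on the real line is zero, because its Fourier transform is both compactly supported and analytic. But $R$ has no zeros on $\Sigma-q_0$, a contradiction. Let $n$ be the first index with $\mu_n\ne0$.

*Step 2: expansion.* The part $|p|>u$ of the contour contributes $O(e^{-cu})$ to $\int_\gamma e^{pt}RE\,dp$. Define $E_0$ like $E$, with the integral restricted to $v'\ge u/2$. By (6.9) and (6.14), $E=E_0(1+O(e^{-cu}))$ on the rest of the contour.

The function $E_0$ is analytic on $|p|\le cu^2$. Uniformly in complex $|s|\le2$,
$$E_0(us)=\exp\Big(ius\int_u^\infty\frac{2\,dv'}{\sigma^2v'^2}+o(1)\Big)\to e^{2is/\sigma^2}.$$
Cauchy's estimates yield $E_0(p)=\sum_{j\le n}e_j(p/u)^j+O(|p/u|^{n+1})$ for $|p|\le u$, where $e_j\to(2i/\sigma^2)^j/j!$. Therefore $\int_\gamma e^{pt}RE\,dp=e_n\mu_nu^{-n}+O(u^{-n-1})$. ∎

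**Lemma 6.** *Assume* (L)*. Let $y=\log(K_t\sigma^2V/2)$ in* (6.8) *and $\theta=e^{-\eta V}$ with $\eta>0$. As $V\to\infty$, one of the choices $h=\operatorname{Re}f$, $h=\operatorname{Im}f$ gives*
$$|\Pi_A(\mathcal T_\theta)-\Pi_A(\mathcal T)|\ge e^{-(\pi/2+\eta+o(1))V}.$$

*Proof.* *Step 1: linearization.* Let $\operatorname{Re}z=1/8$ and $\operatorname{Re}w=1/2$. By (6.8),
$$|H(w)|\le V^C\big(e^{-\zeta^2(|v|-V)^2/2}+|w|e^{-\zeta^2V^2/2}\big).$$
Thus $|\theta H/(q-\Psi)|\le\theta V^C\to0$ uniformly in $q\in\Sigma$. So (6.12) holds on all of $\Sigma$ for both triplets, and (6.13) holds with the contour $\partial\Sigma$. By (6.9),
$$\Xi(u):=\int|H(w)|\,|w|^{-2}|k(z,w)|\,dv\le V^C(1+|u|)e^{-2\pi(V-|u|)^+}.$$
Expanding the logarithm and the exponential in (6.10), we obtain
$$\Big|\frac{\tilde M_q(z)}{M_q(z)}-1-\theta\int\frac{H(w)k(z,w)}{q-\Psi(w)}\,dv\Big|\le C\theta^2\big(V^C\,\Xi(u)+\Xi(u)^2\big)e^{C\theta\,\Xi(u)}.$$
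Together with (6.11), (6.14) and the decay of $m$, this yields
$$\Delta\Pi_A=-\frac\theta{2\pi t}\int H(w)D(w)\,dv+O\big(\theta^2e^{-(\pi/2-o(1))V}\big), \tag{6.16}$$
where
$$D(w):=\int_{\operatorname{Re}z=1/8}\frac{K_t^{1-z}}{z(1-z)}B(z,w)k(z,w)\,du=O(e^{-|v|}).$$

*Step 2: asymptotics of $D$ as $v\to+\infty$.* Move the line of integration to $\operatorname{Re}z=7/8$. The pole of $k$ at $z=w$ contributes $K_t^{1-w}B(w,w)/(w(1-w))$. By Lemma 5 this term has exact order $v^{-n-4}|m(w)|$.

On the new line, (6.15) gives $|m(z)|\le Cv^{-3/8}|m(w)|e^{-\pi(u-v)/2+|u-v|}$ for $v/2\le u\le2v$. By Lemma 5 and (6.9), this range contributes $O(v^{-3/8})$ times the pole term. The range $u<v/2$ contributes $O(e^{-\pi v})$ by the first relation in (6.9). The range $u>2v$ contributes $O(e^{-3v})$ by the decay of $m$. Hence, for some $c'\ne0$,
$$D(w)=(c'+o(1))\,v^{-n-4}K_t^{-iv}m(w).$$

*Step 3: no cancellation.* Put $w_0=1/2+iV$. By Step 2, (6.15) and the choice of $y$,
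$$e^{isy}D(w_0+is)/D(w_0)\to e^{-\pi s/2}$$
for each real $s$. The left side is $O(e^{2|s|})$ for $|s|\le V/2$. The range $|s|>V/2$ is negligible in the following integral because of the Gaussian decay of $\hat f$. Dominated convergence gives
$$\int\hat f(w)D(w)\,dv=e^{y/2}D(w_0)\Big(\int e^{-\pi s/2+\zeta^2(1/2+is)^2/2}\,ds+o(1)\Big).$$
The Gaussian integral is nonzero, so the left side has modulus $e^{-(\pi/2+o(1))V}$. By linearity, $\int\hat hD\,dv$ has at least half this modulus for $h=\operatorname{Re}f$ or $h=\operatorname{Im}f$. The affine part of $H$ contributes $O(V^Ce^{-\zeta^2V^2/2})$. The claim now follows from (6.16). ∎

### 6.3 The geometric average

In this subsection $z=1/2+iu$. Since $\log G_t=\int_0^t(1-s/t)\,d\log S_s$,
$$\Phi(z):=\mathbb E[G_t^z]=\exp\Big(t\int_0^1\Psi(sz)\,ds\Big),\qquad \Pi_G=K-\frac1{2\pi}\int\frac{K^{1-z}\Phi(z)}{|z|^2}\,du.$$
We have $|\Phi(z)|\le Ce^{-t\sigma^2u^2/6}=C\epsilon^{\vartheta u^2/U^2}$.

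**Lemma 7.** *If $\rho(x)\le Ce^x$ for $x\le0$ and $d(\tilde{\mathcal T},\mathcal T)\le\kappa\epsilon$, then $|\Delta\Pi_G|\le\epsilon^{\min(1,\vartheta)-o(1)}$.*

*Proof.* We bound $\Delta\Phi$ uniformly in $u$. For $x\le0$ we now have $|\mathcal D(x)|\le C\epsilon e^x(1+|x|)^{1/2}$. So (6.3) gives
$$|\Delta\varphi(sz)|\le C\epsilon s^{-1/2}|z|^3,\qquad 0<s\le1. \tag{6.17}$$

Let $|u|\le U_1$ and $s\ge\epsilon$. By (6.2), $|\Delta\varphi(sz)/\varphi(sz)|\le s^{-1/2}\epsilon^{1-s^2u^2/U^2-o(1)}$. This tends to zero uniformly, as is seen by treating $s\le1/2$ and $s>1/2$ separately. As in Lemma 1, the bound carries over to $|\Delta\psi(sz)|$. Using (a) for $s<\epsilon$, we get $\int_0^1|\Delta\psi(sz)|\,ds\le\epsilon^{1-u^2/U^2-o(1)}$. Thus
$$|\Delta\Phi(z)|\le\epsilon^{1-(1-\vartheta)u^2/U^2-o(1)}\le\epsilon^{\min(1,\vartheta)-o(1)}.$$

For $U_1\le|u|\le U^2$, (6.2) and (6.17) give $|\tilde\varphi(sz)|\le CU^6s^{-1/2}\epsilon^{\min(s^2u^2/U^2,\,1)}$. Integrating the logarithm over $s$ yields $|\tilde\Phi(z)|\le U^C\epsilon^{\vartheta(1-\eta)^2}$. At $u=U^2$ it yields $|\tilde\Phi(z)|\le\epsilon^{3\vartheta-o(1)}$.

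For $|u|\ge U^2$ let
$$F(u):=\frac{\tilde\sigma^2u^2}6+\int_{|x|\le1/5}\Big(1-\frac{\sin ux}{ux}\Big)\,\tilde\nu(dx).$$
The jumps enter $-t^{-1}\log|\tilde\Phi(z)/\tilde\Phi(1/2)|$ through $\int\!\int_0^1(1-\cos sux)e^{sx/2}\,ds\,\tilde\nu(dx)$. By (a), those with $|x|>1/5$ contribute $O(1)$, and $\log\tilde\Phi(1/2)=O(1)$. Hence
$$e^{-1/10}F(u)-C\le-t^{-1}\log|\tilde\Phi(z)|\le e^{1/10}F(u)+C.$$
The function $1-\sin(x)/x$ increases on $[0,\pi]$ and afterwards stays within $1/\pi$ of one. Therefore $F(u)\ge F(U^2)/2$. Since $3e^{-1/5}/2>1$, we obtain $|\tilde\Phi(z)|\le\epsilon^\vartheta$. As $\eta$ is arbitrary, the lemma follows. ∎

**Lemma 8.** *Assume* (L) *and let $\nu$ be finite. Take $y=0$ in* (6.8) *and put*
$$e_V:=\exp\Big(-\frac{V^2}{2\,(3/(t\sigma^2)+\zeta^{-2})}\Big).$$
*For each large $V$ one can choose $h$ as the real or imaginary part of $-xf'(x)$ so that $|\Delta\Pi_G|\ge(c\,\theta V^{-2}-C\theta^2)\,e_V$ for all $\theta\in(0,1]$ with $\mathcal T_\theta\in\mathcal M$.*

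*Proof.* We have $\tilde\Phi=\Phi e^{t\theta H_1}$ with $H_1(z):=\int_0^1H(sz)\,ds$. For the complex function $-xf'(x)$ in place of $h$,
$$H_1(z)=\hat f(z)+O(V|z|e^{-\zeta^2V^2/2}),$$
where the error term is affine in $z$.

Since $\nu$ is finite, dominated convergence gives $\int\!\int_0^1e^{szx}\,ds\,\nu(dx)\to0$ as $u\to\infty$. Thus $\Phi(z)=(c+o(1))e^{-t\sigma^2u^2/6+ibu}$ for some real $b$. The product $\Phi\hat f$ is therefore asymptotically a Gaussian of fixed width and fixed frequency. It has height of order $e_V$ and is centered at $V\zeta^2/(\zeta^2+t\sigma^2/3)$. Centering the integral there and applying dominated convergence, we find
$$\Big|\int K^{1-z}\Phi(z)\hat f(z)|z|^{-2}du\Big|\asymp V^{-2}e_V.$$
The affine term is negligible, and one of the two real choices of $h$ retains half of this modulus.

For real $h$, the function $\operatorname{Re}H_1$ is bounded. So the linearization error is at most $C\theta^2\int|\Phi||H_1|^2|z|^{-2}du\le C\theta^2e_V$. ∎

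### 6.4 The maximum

Let $w=1/2+iv$ and $L(t):=\mathbb E[\sup_{s\le t}S_s]=\Pi_L+e^{rt}$. We use the following part of the Wiener–Hopf factorization [2, Theorem VI.5]. The variable $\sup_{s\le e_q}\log S_s$ is infinitely divisible, has no drift, and has the Lévy measure $\int_0^\infty s^{-1}e^{-qs}\,\mathbb P(\log S_s\in dx)\,ds$ on $(0,\infty)$.

By (2.2), $\mathbb E[(S_s-1)^+]=\frac1{2\pi}\int(e^{rs}-e^{s\Psi(w)})|w|^{-2}dv$. Frullani's integral then gives, for $q>r$,
$$\mathcal L(q):=\int_0^\infty e^{-qs}L(s)\,ds=\frac1{q-r}\exp\Big(\frac1{2\pi}\int\frac{\ell_q(w)-\log q}{|w|^2}\,dv\Big).$$

For admissible triplets this formula extends to $\Sigma_U$. For $|w|^2\le c|q|$ we have $|\tilde\ell_q(w)-\log q|\le C|w|^2/|q|$. Using (6.6) for the other $w$, we get $\tilde{\mathcal L}(q)=(q-r)^{-1}(1+O(|q|^{-1/3}))$. So we can invert $\tilde{\mathcal L}-\mathcal L$ along $\partial\Sigma_U$ and obtain
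$$\Delta\Pi_L=\frac1{2\pi i}\int_{\partial\Sigma\cap\Sigma_U}e^{qt}\mathcal L(q)\big(e^{\Theta(q)}-1\big)\,dq+O(e^{-tU^{3/2}}),\qquad \Theta(q):=\frac1{2\pi}\int\frac{\Delta\ell_q(w)}{|w|^2}\,dv. \tag{6.18}$$
In the same way, $L(t)=\frac1{2\pi i}\int_{\partial\Sigma}e^{qt}\mathcal L(q)\,dq$.

**Lemma 9.** *If $\nu$ is finite and has a bounded density, then admissible triplets satisfy $|\Delta\Pi_L|\le CU^{-5/2}$.*

*Proof.* By (6.18) it suffices to show $|\Theta(q)|\le CU^{-5/2}$ on $\Sigma_U$.

*Step 1: small jumps.* The function $v\mapsto\psi^{(4)}(w)$ is the Fourier transform of $x^4e^{x/2}\nu(dx)$. By (b) and Cauchy's estimates, $|\Delta\psi^{(4)}(w)|\le Ce^{-cU^2}$ for $|v|\le U/2$.

For $j\in\{4,6\}$, convolve $(1+|x|)^{-j}$ with a nonnegative, nonzero Schwartz function with spectrum in $[-1/2,1/2]$. The result is comparable to $(1+|x|)^{-j}$ and also has spectrum in $[-1/2,1/2]$. Integrating its dilation against the two measures gives
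$$\int\frac{x^4e^{x/2}}{(1+U|x|)^j}\,\tilde\nu(dx)\le C\int\frac{x^4e^{x/2}}{(1+U|x|)^j}\,\nu(dx)+Ce^{-cU^2}.$$
The right side is $O(U^{-4})$ for $j=4$ and $O(U^{-5})$ for $j=6$. Hence
$$\int_{|x|>1/U}e^{x/2}\,\tilde\nu(dx)\le C,\qquad \int_{|x|\le1/U}x^4\,\tilde\nu(dx)\le CU^{-5}.$$
Taylor expansion in (2.1) now shows that $\Delta\psi(w)=P(v)+O(1+v^4U^{-5})$ with a cubic polynomial $P$. By (b), $P$ is bounded on $|v|\le U/2$. Therefore
$$|\Delta\psi(w)|\le C(|v|^3U^{-3}+v^4U^{-5}),\qquad |v|\ge U/2. \tag{6.19}$$

*Step 2: frequencies up to $N:=c_1U^{5/2}$.* If $c_1$ is small, then (6.4) and (6.19) give $|\Delta\ell_q(w)|\le C(|v|U^{-3}+v^2U^{-5})$ for $U/2\le|v|\le N$. Together with (6.5), the range $|v|\le N$ contributes $O(U^{-3}\log U+U^{-5/2})$ to $\Theta(q)$.

*Step 3: frequencies beyond $N$.* Now let
$$F(v):=\tilde\psi(1/2)-\operatorname{Re}\tilde\psi(w)=\frac{\tilde\sigma^2v^2}2+\frac12\int|e^{ivx}-1|^2e^{x/2}\,\tilde\nu(dx).$$
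The function $\sqrt F$ is even and subadditive. For small $c_1$, (b) and (6.19) imply $1+F(v)\ge cv^2$ on $|v|\le N$.

Let $v_j$ minimize $F$ on $[jN,(j+1)N]$, $j\ge1$. On this interval $F(v-v_j)\le4F(v)$, so $1+F(v)\ge c(v-v_j)^2$. By (a), (6.4) and (6.5),
$$|\Delta\ell_q(w)|\le C+\log\Big(1+\frac{Cv^2}{1+F(v)}\Big).$$
The integral of the right side over the interval is at most $CN\log(1+j)$. Summing with the weights $(jN)^{-2}$ gives $O(1/N)$. Negative $v$ are treated alike. ∎

**Lemma 10.** *Under* (L) *there are triplets in $\mathcal M$ with $\|\Delta\mathcal O/\rho\|_{L^2}=o(\epsilon)$ and $|\Delta\Pi_L|\ge cU^{-5/2}$.*

*Proof.* *Step 1: construction.* Take $\zeta<\zeta'<\zeta_*$, $V=C_1U$ with $C_1\ge2$, and $\delta=c_2V^{-5/2}$. Put
$$\chi(x):=\frac{\sin Vx}{\pi x}e^{-x^2/(2\zeta^2)},\qquad \hat\chi(z)=\frac\zeta{\sqrt{2\pi}}\int_{-V}^Ve^{\zeta^2(z-is)^2/2}\,ds.$$
Then $|1-\hat\chi(z)|\le C\exp(-\zeta^2((V-|u|)^+)^2/2)$ for $|\operatorname{Re}z|\le3$. Let
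$$h:=\frac{\sigma^2}{\delta^2}\Big(g_\delta*\chi-\chi-\frac{\delta^2}2\chi''\Big)=\frac{\sigma^2\delta^2}4\int_0^1(1-s)\,g_{\delta\sqrt s}*\chi^{(4)}\,ds.$$
We have $|h|\le C\delta^2V^5g_{\zeta'}$, so $\nu-h\,dx\ge0$ if $c_2$ is small. Define $\tilde{\mathcal T}$ by
$$\tilde\sigma:=0,\qquad \tilde\nu:=\nu-h\,dx+\sigma^2\delta^{-2}g_\delta\,dx.$$
Put $Q(z):=\sigma^2\delta^{-2}(e^{\delta^2z^2/2}-1-\delta^2z^2/2)$. Then $|Q(z)|\le C\min(\delta^2|z|^4,|z|^2)$ for $|\operatorname{Re}z|\le3$, and
$$\Delta\psi(z)=Q(z)(1-\hat\chi(z))-z\,Q(1)(1-\hat\chi(1)).$$

*Step 2: the quotes.* Let $0\le\operatorname{Re}z\le2$. For $|u|\le V/2$ we have $|\Delta\psi(z)/(z(1-z))|\le e^{-cV^2}$, where the maximum principle is used near $0$ and $1$. From $\tilde\nu\ge\sigma^2\delta^{-2}g_\delta\,dx$ and the symmetry of $g_\delta$ we get
$$\operatorname{Re}\tilde\psi(z)\le C-\sigma^2\delta^{-2}(1-e^{-\delta^2u^2/2}). \tag{6.20}$$
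Thus $|\varphi|+|\tilde\varphi|$ is bounded, and it is at most $e^{-cV^2}$ for $|u|\ge V/2$. The constants $c$ do not depend on $C_1$. For large $C_1$, (6.7) therefore gives $\|\Delta\mathcal O/\rho\|_{L^2}=o(\epsilon)$. These estimates and Step 1 also show that $\tilde{\mathcal T}$ is admissible.

*Step 3: the price.* For $q\in\Sigma_U$ we claim
$$|\Delta\ell_q(w)|\le C\log(1+\delta^2|w|^2). \tag{6.21}$$
For $|w|\le c/\delta$ this follows from $|\Delta\psi(w)|\le C\delta^2|w|^4$ and (6.4). For larger $|w|$ it follows from (6.4), $|\Delta\psi(w)|\le C|w|^2$ and the bound $|q-\tilde\Psi(w)|\ge c\delta^{-2}$ supplied by (6.20). Hence $\Theta(q)=O(\delta)$ uniformly.

Substitute $v=s/\delta$. For fixed $q$ and $s\ne0$ we have $\hat\chi(w)\to0$, and so
$$\delta^2(q-\Psi(w))\to\sigma^2s^2/2,\qquad \delta^2(q-\tilde\Psi(w))\to\sigma^2(1-e^{-s^2/2}).$$
By (6.21) and dominated convergence,
$$\frac{\Theta(q)}\delta\to\Theta_0:=\frac1{2\pi}\int\log\Big(\frac{1-e^{-s^2/2}}{s^2/2}\Big)\frac{ds}{s^2}<0.$$
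Dominated convergence in (6.18) finally gives $\Delta\Pi_L/\delta\to\Theta_0L(t)\ne0$. ∎
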